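# Inertial ADMM for Non-Convex Non-Smooth Optimization: Sharp Conditions for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hien, Phan and Gillis proved global convergence of their inertial ADMM (iADMM) under five restrictions: no extrapolation of the smooth block, dual step parameter $\alpha=1$, cyclic updates, a Lipschitz-type condition on subgradients of the surrogates, and the Kurdyka–Łojasiewicz (KŁ) property. We relax all five. Bounded sequences converge for every $\alpha\in(0,2)$, under non-cyclic or random orders, with all primal blocks extrapolated. This answers both questions left open in that paper. The exact extrapolation threshold for the smooth block is $3/4$, or $1$ if that block is convex. Surrogates need only have an error of order $p\in(1,2]$, provided the KŁ exponent is below $2-2/p$, and this threshold is also exact. Finally, for $p=2$ and almost every linear perturbation of the objective, convergence is linear without any KŁ or definability assumption.

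## 1 Introduction

We study the problem
$$\min_{x,y}\ F(x)+h(y)\quad\text{such that}\quad Ax+By=b,\qquad F(x)=f(x)+\sum_{i=1}^s g_i(x_i).\tag{1}$$
Here $x=(x_1,\dots,x_s)$ and $y$ lie in Euclidean spaces, and $Ax=\sum_iA_ix_i$. The function $f$ is continuous, each $g_i$ is proper and lower semicontinuous (lsc), and $h$ is smooth. The augmented Lagrangian is
$$\mathcal L(x,y,\omega)=F(x)+h(y)+\langle\omega,Ax+By-b\rangle+\tfrac\beta2\|Ax+By-b\|^2 .$$
For $w=(x,y)$, we set $\Phi(w)=F(x)+h(y)$ if $w$ is feasible and $\Phi(w)=+\infty$ otherwise.

**Notation.** Let $[s]=\{1,\dots,s\}$. The vector $(\xi,z_{\ne i})$ is $z$ with block $i$ replaced by $\xi$. We write $\partial$ for the limiting subdifferential, $B^\dagger$ for the pseudoinverse, $\|\xi\|_Q^2=\langle\xi,Q\xi\rangle$ and $\Delta y^k=y^k-y^{k-1}$. The smallest eigenvalue of $B^*B$ is $\lambda_B$, and its smallest positive eigenvalue is $\sigma_B$.

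### 1.1 Examples

The iADMM of [13] updates each block $x_i$ after replacing $f$ by a majorizing surrogate. Three examples show the range of surrogates covered below.

1. In the low-rank representation problem of [13], a smooth concave function of each column norm is linearized. The error is quadratic in the step.
2. A term $\|G(x_i)\|_1$ with $G$ smooth, as in robust phase retrieval, is majorized by linearizing $G$ and adding a quadratic. The error is again quadratic. However, the kinks of the function and of its surrogate differ, so the subgradient condition of [13] generally fails.
3. Linearizing a concave term $-\|x_i\|_p^p$ with $1<p<2$ gives an error of order $p$ only.

### 1.2 Motivation and related works

Hien, Phan and Gillis [13] prove subsequential convergence of iADMM for $\alpha\in(0,2)$. Their global convergence theorem [13, Theorem 2] needs the five restrictions listed in the abstract. They ask whether $y$ can be extrapolated in that theorem, and whether the order can be non-cyclic or random.

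Without inertia, global convergence for $\alpha\in(0,2)$ is known [6, 23], and tight penalty bounds for two blocks appear in [18]. Wang, Yin and Zeng [19] allow the intermediate blocks to be permuted within each sweep. Hien and Papadimitriou [12] treat nonlinear constraints, with cyclic updates and no extrapolation of $y$.

Without coupling constraints, essentially cyclic orders are analysed in [14, 21] and random orders in [22]. For the extrapolated proximal gradient method, Wen, Chen and Pong [20] allow parameters below $\sqrt{L/(L+l)}$ when the smooth term is $L$-smooth and $l$-weakly convex. This equals $1/\sqrt2$ when $l=L$.

For a single block, global convergence of majorization-minimization under Lipschitz-type hypotheses is proved in [4]. Drusvyatskiy, Ioffe and Lewis [8] use the accuracy of a model to find a nearly critical point close to an iterate, an idea we adapt. Generic nondegeneracy under linear perturbations is known for convex and lower-$C^2$ functions [9] and for semialgebraic functions [7].

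### 1.3 Contribution and organization

- **Global convergence.** Theorem 1 answers both questions of [13], for every $\alpha\in(0,2)$.
- **Exact extrapolation threshold.** For large $\beta$, the block $y$ may be extrapolated with parameters bounded by any number below
$$\delta^*=\frac{2L+l}{2(L+l)} .$$
No larger threshold is valid (Theorem 3). For $l=L$ this gives $3/4$. In that case, when $B$ is not injective, [13] allows only $0$ for global convergence and less than $1/4$ for subsequential convergence.
- **Exact surrogate accuracy.** Conditions on function values can replace the subgradient conditions of [13]. An error of order $p$ suffices for KŁ exponents $\theta<2-2/p$. For $p<2$, convergence can fail at $\theta=2-2/p$ (Theorem 4).
- **Convergence without KŁ.** For $p=2$ and arbitrary lsc functions $g_i$, convergence is linear for almost every linear perturbation (Theorem 2).

Section 2 states the convergence results, Section 3 the counterexamples, and Section 4 concludes. The proofs are in Appendix B.

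## 2 An inertial ADMM framework

**Assumption 1.**

(i) $B\ne0$, $b\in\operatorname{Im}B$ and $\operatorname{Im}A\subseteq\operatorname{Im}B$.

(ii) $\nabla h$ is $L$-Lipschitz with $L>0$, and $h+\frac l2\|\cdot\|^2$ is convex, where $l\in[0,L]$.

Part (i) holds when $B$ is surjective, as assumed in [13]. The choice $l=L$ is always valid. We put $\bar L=L+l$.

### 2.1 Description of iADMM

**Definition 1.** A function $u_i(\xi,z)$ is a *block $i$ surrogate* of $f$ if the error $e_i(\xi,z)=u_i(\xi,z)-f(\xi,z_{\ne i})$ is nonnegative and vanishes at $\xi=z_i$.

**Algorithm 1.** Choose $x^0$, $y^0=y^{-1}$ and $\omega^0$, and set $v_i^0=0$. For $k=0,1,\dots$:

1. Choose an ordered list $I_k$ of distinct blocks. For each $i\in I_k$ in turn, let $z$ be the current value of $x$, set $\bar x_i^k=x_i^k+\zeta_i^kv_i^k$, and compute
$$x_i^{k+1}\in\operatorname*{argmin}_\xi\Big\{u_i(\xi,z)+g_i(\xi)+\big\langle\omega^k+\beta(A(\bar x_i^k,z_{\ne i})+By^k-b),A_i\xi\big\rangle+\tfrac{\kappa_i\beta}2\|\xi-\bar x_i^k\|^2\Big\}.\tag{2}$$
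Set $v_i^{k+1}=\Delta x_i^{k+1}$. Blocks outside $I_k$ keep their values of $x_i$ and $v_i$.
2. Set $\hat y^k=y^k+\delta_k\Delta y^k$ and compute
$$y^{k+1}=\operatorname*{argmin}_y\Big\{\langle B^*\omega^k+\nabla h(\hat y^k),y\rangle+\tfrac\beta2\|Ax^{k+1}+By-b\|^2+\tfrac L2\|y-\hat y^k\|^2\Big\}.\tag{3}$$
3. Set $\omega^{k+1}=\omega^k+\alpha\beta r^{k+1}$, where $r^k=Ax^k+By^k-b$.

We assume that the subproblems (2) have solutions. The choice $I_k=(1,\dots,s)$ gives the algorithm of [13].

Let $\mathcal F_m$ be the $\sigma$-algebra of the history before iteration $m$. Given $N\ge1$, call $m$ *good* if $I_m\cup\dots\cup I_{m+N-1}=[s]$.

**Assumption 2.** There are $N$ and $\epsilon_0>0$ such that $\mathbb P(m\text{ is good}\mid\mathcal F_m)\ge\epsilon_0$ for all $m$.

This covers essentially cyclic orders, i.i.d. sampling in which each block has positive probability, and irreducible Markov chains on $[s]$. For deterministic runs, the words "almost surely" below can be omitted.

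**Assumption 3.** Let $p\in(1,2]$ and $\tau=2-2/p$. One of the following holds, with a constant $C$ depending on the bounded set in which the variables lie.

**(A)** We have $e_i(\xi,z)\le C\|\xi-z_i\|^p$. Moreover, whenever $x_i=z_i$,
$$\big|[f(\xi,x_{\ne i})-f(x)]-[f(\xi,z_{\ne i})-f(z)]\big|\le C\|\xi-z_i\|\,\|x-z\|^\tau.\tag{4}$$

**(B)** We have $p=2$, each $u_i$ is continuous, and $\partial F=\prod_i\partial_{x_i}F$. Moreover, for $x\in\operatorname{dom}F$, every element of $\partial(u_i(\cdot,z)+g_i)(x_i)$ lies within $C\|x-z\|$ of $\partial_{x_i}F(x)$.

The hypotheses of [13, Theorem 2] imply (B). Inequality (4) is automatic for $s=1$. It also holds when $f$ is the sum of a block separable function and a function with locally $\tau$-Hölder gradient.

**Choosing parameters.** Let $\alpha\in(0,2)$, $|\zeta_i^k|\le\zeta_i$ and $|\delta_k|\le\delta$. Put
$$\varsigma=1-|1-\alpha|,\qquad K=\frac{\alpha}{\beta\sigma_B\varsigma^2},\qquad \Lambda=L+(1+2\delta)\bar L .$$
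For each block $i$ we require one of the following.

- **(X1)** $\kappa_i>\|A_i^*A_i\|$ and $\zeta_i<1/2$.
- **(X2)** $u_i(\cdot,z)+g_i$ is convex for all $z$, $\kappa_i\ge\|A_i^*A_i\|$, and $\zeta_i^2(\kappa_i-\lambda_{\min}(A_i^*A_i))<\kappa_i$.

For $y$ we require one of the following.

- **(Y1)** $2K\Lambda^2+\delta^2\bar L<L+\beta\lambda_B$.
- **(Y2)** Either $\delta<\delta^*$ or $B$ is injective, and
$$2K\bar L<1,\qquad(\delta+2KL)^2<(L+\beta\sigma_B-2KL^2)(1/\bar L-2K).$$

The two displayed inequalities hold for all large $\beta$.

**Remark 1.** For extrapolation parameters in $[0,1]$, these conditions contain even the subsequential convergence range of [13, Proposition 4]. The conditions there imply (X1) or (X2). They also give $18KL^2<L+\beta\lambda_B$ if $\delta=0$, and
$$6KL^2(5+8\delta+8\delta^2)+\delta^2\bar L<L+\beta\lambda_B$$
otherwise. Both inequalities imply (Y1).

### 2.2 Convergence analysis

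Assumptions 1–3 and the parameter conditions are in force throughout this subsection. Write $\mathbf z^k=(x^k,y^k,\omega^k)$ and
$$D_k=\|\Delta\mathbf z^{k+1}\|+\|\Delta y^k\|+\sum_{i\in I_k}\|v_i^k\| .$$
We consider only indices $k\ge1$ with $F(x^k)<\infty$, which holds once every block has been updated. The letters $c,C$ denote positive constants independent of the iteration.

**Proposition 1.** There are numbers $\Psi_k$ such that
$$\Psi_k-\Psi_{k+1}\ge cD_k^2,\qquad 0\le\Psi_k-\mathcal L(\mathbf z^k)\le C\Big(D_{k-1}^2+\sum_{i=1}^s\|v_i^k\|^2\Big).\tag{5}$$
Each update (2) in iteration $k$ lowers $\mathcal L$ by at most $C(\Psi_k-\Psi_{k+1})$. The point $\tilde w^k=(x^k,\tilde y^k)$, where $\tilde y^k=y^k-B^\dagger r^k$, is feasible, and
$$\|r^k\|+\|\nabla h(y^k)+B^*\omega^k\|\le CD_{k-1},\qquad|\Phi(\tilde w^k)-\mathcal L(\mathbf z^k)|\le CD_{k-1}^2.\tag{6}$$

As in [13], the theorems concern bounded sequences. Coercivity ensures boundedness in the larger parameter range too.

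**Proposition 2.** If $F+h$ is bounded below and $\Phi$ is coercive, then $(\mathbf z^k)$ is almost surely bounded.

Along a bounded sequence, $\Psi_k$ decreases to a finite limit $\Psi_*$. Hence
$$\ell_m:=(\Psi_{m-1}-\Psi_{m+N})^{1/2}\to0 .$$
Under (A), the iterates themselves need not have small subgradients. The next result supplies nearby points that do.

**Proposition 3.** Suppose $(\mathbf z^k)$ is bounded. For every large good $m$ there is a feasible point $\hat w^m$ with
$$\|\hat w^m-\tilde w^m\|\le C\ell_m,\qquad|\Phi(\hat w^m)-\Psi_{m-1}|\le C\ell_m^2,\qquad\operatorname{dist}(0,\partial\Phi(\hat w^m))\le C\ell_m^\tau.\tag{7}$$
Every limit point of $(\hat w^m)$ is a critical point of $\Phi$ with value $\Psi_*$.

**Theorem 1 (Global convergence).** Suppose that at each critical point $\Phi$ has the KŁ property with a desingularizing function $\Upsilon$ such that $(\Upsilon')^{1/\tau}$ is integrable near $0$. This holds for every KŁ function if $p=2$, and for every KŁ exponent $\theta<2-2/p$ in general.

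Then, almost surely on the event that $(\mathbf z^k)$ is bounded, $\sum_k\|\Delta\mathbf z^k\|<\infty$ and $\mathbf z^k$ converges to a critical point $\mathbf z^*$ of $\mathcal L$.

If $\Phi$ has KŁ exponent $\theta\le\tau/2$, the convergence is R-linear. If $\tau/2<\theta<\tau$, then
$$\|\mathbf z^k-\mathbf z^*\|=O\big(k^{-(\tau-\theta)/(2\theta-\tau)}\big).$$

**Remark 2.** The KŁ hypothesis in [13] is stated for $F+h$, but the proof uses it for an auxiliary Lyapunov function. The former can be vacuous: if $h=\arctan$, then $F+h$ has no critical points, whatever $F$ is. The latter implies the KŁ property of $\Phi$ (Appendix A). All three properties hold for semialgebraic data.

For a vector $a=(a_x,a_y)$, let $(1_a)$ denote Problem (1) with $\langle a,w\rangle$ subtracted from the objective. The linear terms are absorbed into the $g_i$ and $h$, so the surrogates and parameter conditions are unchanged. Let $P_V$ be the orthogonal projection onto $V=\{(x,y):Ax+By=0\}$.

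**Theorem 2 (Linear convergence without KŁ).** Suppose (A) holds with $p=2$. There is a Lebesgue null subset $\mathcal N$ of $V$, depending only on $\Phi$, with the following property. If $P_Va\notin\mathcal N$ and Algorithm 1 is applied to $(1_a)$, then, almost surely on the event that it is bounded, $(\mathbf z^k)$ converges R-linearly to a critical point of the augmented Lagrangian of $(1_a)$.

The conclusion therefore holds for almost every $a$, with one exceptional set for all starting points and admissible parameters. If $B$ is injective, it suffices to perturb $x$, because $a_x\mapsto P_V(a_x,0)$ is onto. Likewise, if $A$ is injective, it suffices to perturb $y$.

In particular, let $A$ be injective, $B=I$ and $h=\frac12\|\cdot\|^2$. Translating $y$ by $b$ turns the data $b$ into a linear perturbation. The unperturbed problem then has linear convergence for almost every $b$.

## 3 Sharpness of the conditions

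**Theorem 3 (Extrapolation).** Let $L=1$ and $l\in[0,1]$, and suppose $\delta>\delta^*$ or $\delta\ge1$. There are a semialgebraic instance satisfying Assumptions 1 and 3 with $p=2$, and a starting point, for which cyclic iADMM with $\delta_k\equiv\delta$ is bounded and does not converge. This holds for all $\alpha,\beta>0$.

**Theorem 4 (Surrogate accuracy).** For every $p\in(1,2)$ there is an instance satisfying Assumptions 1 and 3(A), with KŁ exponent $2-2/p$, on which cyclic iADMM with admissible parameters is bounded and has a circle of limit points. No extrapolation is used. The objective and the surrogate are convex and continuously differentiable in the optimization variable, and they are semialgebraic when $p$ is rational.

For $p=4/3$, the objective in Theorem 4 is a convex quadratic. Thus, at KŁ exponent $1/2$, convergence is guaranteed exactly when $p>4/3$.

The exceptional set in Theorem 2 is also needed, since bounded gradient trajectories and gradient descent sequences of smooth functions can fail to converge [1, 3].

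## 4 Conclusion

Global convergence of iADMM persists with extrapolation of $y$, any $\alpha\in(0,2)$, and non-cyclic or random orders. We identified the exact thresholds for extrapolation and surrogate accuracy, and showed that the KŁ hypothesis is generically unnecessary when the surrogate error is quadratic. Two questions remain. What happens at $\delta=\delta^*$ when $l>0$? What is the smallest admissible penalty $\beta$? Our bounds on $\beta$ are only shown to be sufficient.

## Appendix A. Preliminaries of non-convex non-smooth optimization

**The KŁ property.** The function $\Phi$ has the KŁ property at $w^*$ if
$$\Upsilon'(\Phi(w)-\Phi(w^*))\operatorname{dist}(0,\partial\Phi(w))\ge1$$
for all $w$ near $w^*$ such that $\Phi(w)-\Phi(w^*)$ is positive and small. Here $\Upsilon$ is continuous and concave on some interval $[0,t_0)$, vanishes at $0$, and is $C^1$ with $\Upsilon'>0$ on $(0,t_0)$. The exponent is $\theta$ if one can take $\Upsilon(t)=Ct^{1-\theta}$.

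On a compact set of such points where $\Phi$ is constant, a finite sum of the local functions $\Upsilon$ works uniformly in a neighbourhood [5, Lemma 6]. Taking this sum preserves the exponent and the integrability condition of Theorem 1.

**The subdifferential of $\Phi$.** The substitution $y=y'+B^\dagger(b-Ax)$ turns the constraint into $By'=0$. The rules for separable functions and smooth perturbations [17, 10.5 and 8.8] then give, at feasible points,
$$\partial\Phi(x,y)=\{(\xi+A^*\omega,\ \nabla h(y)+B^*\omega):\ \xi\in\partial F(x),\ \omega\text{ arbitrary}\}.\tag{8}$$

This justifies Remark 2. The Lyapunov function of [13] is $\mathcal L(\mathbf z)$ plus a quadratic form in $\mathbf z-\tilde{\mathbf z}$. Taking $\tilde{\mathbf z}=\mathbf z$ transfers its KŁ inequality to $\mathcal L$. For surjective $B$, a small subgradient (8) near a critical point has $\omega$ near the unique multiplier. Since $\mathcal L=\Phi$ at feasible points, the inequality passes to $\Phi$.

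**Two standard facts.**

- **(F1)** A martingale with bounded increments almost surely either converges or is unbounded both above and below [10, Theorem 4.3.1]. Its $k$-th term is almost surely $o(k)$.
- **(F2)** If $\Xi:V\to V$ is Lipschitz, then for almost every $a\in V$ it is differentiable, with invertible derivative, at every point of $\Xi^{-1}(a)$. This follows from Rademacher's theorem and the area formula.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

**The update of $x_i$.** Let $Q_i=\beta(\kappa_iI-A_i^*A_i)$ and $\mathcal L_i(\xi)=\mathcal L((\xi,z_{\ne i}),y^k,\omega^k)$. Up to a constant, the objective in (2) is
$$\mathcal L_i(\xi)+e_i(\xi,z)+\tfrac12\|\xi-\bar x_i^k\|_{Q_i}^2.\tag{9}$$
Compare its values at $x_i^{k+1}$ and $x_i^k$. Under (X1),
$$\mathcal L_i(x_i^k)-\mathcal L_i(x_i^{k+1})\ge\tfrac12\|v_i^{k+1}\|_{Q_i}^2-\zeta_i^k\langle v_i^{k+1},Q_iv_i^k\rangle\ge\tfrac14\|v_i^{k+1}\|_{Q_i}^2-\zeta_i^2\|v_i^k\|_{Q_i}^2 .$$
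Under (X2), the function (9) is $\kappa_i\beta$-strongly convex. The left side is then at least $\frac{\kappa_i\beta}2\|v_i^{k+1}\|^2-\frac{\zeta_i^2}2\|v_i^k\|_{Q_i}^2$. In both cases there are $M_i\succ0$ and $\gamma_i\in[0,1)$ with
$$\mathcal L_i(x_i^k)-\mathcal L_i(x_i^{k+1})\ge\|v_i^{k+1}\|_{M_i}^2-\gamma_i\|v_i^k\|_{M_i}^2.\tag{10}$$

**The update of $y$.** The function $q=\frac L2\|\cdot\|^2-h$ is convex and $\bar L$-smooth. Let $\mathbf D(y,y')=q(y)-q(y')-\langle\nabla q(y'),y-y'\rangle$, and put
$$H_k=\mathbf D(y^k,\hat y^{k-1}),\qquad d^k=\nabla q(\hat y^k)-\nabla q(\hat y^{k-1}).$$
We keep the linearization gap $H_k$ in the Lyapunov function; a related device appears in [15]. The three-point identity and the standard bound $\mathbf D(\hat y^k,\hat y^{k-1})\ge\|d^k\|^2/(2\bar L)$ give
$$\mathbf D(y^k,\hat y^k)\le H_k-\tfrac1{2\bar L}\|d^k\|^2+\delta_k\langle d^k,\Delta y^k\rangle .$$
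Up to a constant, the objective in (3) is $\mathcal L(x^{k+1},y,\omega^k)+\mathbf D(y,\hat y^k)$. This is a quadratic with Hessian $LI+\beta B^*B$. Hence the update of $y$ lowers $\mathcal L+H$ by at least
$$J_k=\tfrac L2\|\Delta y^{k+1}\|^2+\tfrac\beta2\|B\Delta y^{k+1}\|^2+\tfrac1{2\bar L}\|d^k\|^2-\delta_k\langle d^k,\Delta y^k\rangle.\tag{11}$$

**The update of $\omega$.** This step raises $\mathcal L$ by $\|\Delta\omega^{k+1}\|^2/(\alpha\beta)$, which we estimate as in [6, 13, 23]. Optimality in (3) reads
$$Ly^{k+1}-\nabla q(\hat y^k)+B^*(\omega^k+\beta r^{k+1})=0.\tag{12}$$
Taking differences gives
$$B^*\Delta\omega^{k+1}=(1-\alpha)B^*\Delta\omega^k-\alpha(L\Delta y^{k+1}-d^k).\tag{13}$$
Let $P_k=\|B^*\Delta\omega^k\|^2$. Convexity of the squared norm gives
$$P_{k+1}\le(1-\varsigma)P_k+\tfrac{\alpha^2}{\varsigma}\|L\Delta y^{k+1}-d^k\|^2 .$$
Also $P_{k+1}\ge\sigma_B\|\Delta\omega^{k+1}\|^2$, because $\Delta\omega^{k+1}\in\operatorname{Im}B$. Choose $K'>K$ so that the assumed condition, (Y1) or (Y2), still holds with $K'$. With $c_\omega=K'\varsigma(1-\varsigma)/\alpha^2$, we obtain
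$$\frac{K'}K\,\frac{\|\Delta\omega^{k+1}\|^2}{\alpha\beta}\le c_\omega(P_k-P_{k+1})+K'\|L\Delta y^{k+1}-d^k\|^2.\tag{14}$$
It remains to bound $J_k'=J_k-K'\|L\Delta y^{k+1}-d^k\|^2$ from below.

**Case (Y1).** Put $Y_k=\|\Delta y^k\|^2$. We have $\|d^k\|\le\bar L((1+\delta)\|\Delta y^k\|+\delta\|\Delta y^{k-1}\|)$. The Young and Cauchy–Schwarz inequalities give
$$J_k'\ge\tfrac{L+\beta\lambda_B}2Y_{k+1}-\tfrac{\delta^2\bar L}2Y_k-K'\Lambda\big(LY_{k+1}+(1+\delta)\bar LY_k+\delta\bar LY_{k-1}\big).$$
By (Y1), the right side has the form
$$c_0Y_{k+1}-c_1Y_k-c_2Y_{k-1},\qquad c_1,c_2\ge0,\quad2\epsilon:=c_0-c_1-c_2>0.\tag{15}$$

**Case (Y2).** Let $a_k$ and $b_k$ be the norms of the components of $\Delta y^k$ in $\ker B$ and $\operatorname{Im}B^*$. Let $\varrho$ be the norm of the component of $d^k$ in $\operatorname{Im}B^*$. By (13), $d^k$ and $L\Delta y^{k+1}$ have the same component in $\ker B$. Since $\frac L2+\frac{L^2}{2\bar L}=L\delta^*$,
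$$J_k'\ge\Big[L\delta^*a_{k+1}^2-L\delta a_{k+1}a_k\Big]+\Big[\tfrac U2b_{k+1}^2+\tfrac W2\varrho^2-\varrho(\delta b_k+2K'Lb_{k+1})\Big],$$
where $U=L+\beta\sigma_B-2K'L^2$ and $W=1/\bar L-2K'>0$.

The first bracket is absent if $B$ is injective. Otherwise it is at least $L(\delta^*-\frac\delta2)a_{k+1}^2-\frac{L\delta}2a_k^2$. Minimizing the second bracket over $\varrho$ and applying Cauchy–Schwarz bounds it below by
$$\tfrac U2b_{k+1}^2-\frac{\delta+2K'L}{2W}\big(\delta b_k^2+2K'Lb_{k+1}^2\big).$$
By (Y2), both lower bounds have the form (15), with $Y_k=a_k^2$ and $Y_k=b_k^2$ respectively.

**The Lyapunov function.** To each expression (15) associate the term $(c_1+c_2+\epsilon)Y_k+c_2Y_{k-1}$. Adding the decrease of this term from $k$ to $k+1$ turns (15) into $\epsilon(Y_{k+1}+Y_k)$. Let $T_k$ be the sum of the associated terms, and define
$$\Psi_k=\mathcal L(\mathbf z^k)+H_k+c_\omega P_k+T_k+\sum_{i=1}^s\tfrac{1+\gamma_i}2\|v_i^k\|_{M_i}^2 .$$
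Adding (10), (11) and (14) gives the first part of (5). The second part follows from $H_k\le\frac{\bar L}2\|y^k-\hat y^{k-1}\|^2$. The slack in each inequality (10) is at most $\Psi_k-\Psi_{k+1}$, which gives the bound on a single block update.

Finally, $r^k=\Delta\omega^k/(\alpha\beta)$, and (12) gives
$$\nabla h(y^k)+B^*\omega^k=\nabla q(\hat y^{k-1})-\nabla q(y^k)-(1-\alpha)\beta B^*r^k .$$
Since $r^k=B(y^k-\tilde y^k)$, the point $\tilde w^k$ is feasible, and
$$\mathcal L(\mathbf z^k)-\Phi(\tilde w^k)=\langle\nabla h(y^k)+B^*\omega^k,y^k-\tilde y^k\rangle+O(\|r^k\|^2).$$
These identities prove (6). ∎

### B.2 Proof of Proposition 2

We use an argument of [16]. With $\mu=\inf(F+h)$,
$$\Psi_k-\mu\ge\langle\omega^k,r^k\rangle\ge\frac{\|\omega^k\|^2-\|\omega^{k-1}\|^2}{2\alpha\beta}.$$
The nonincreasing sequence $\Psi_k-\mu$ therefore has partial sums bounded below, so it is nonnegative. Hence $D_k\to0$.

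By (5) and (6), $\Phi(\tilde w^k)$ is bounded above. Thus $\tilde w^k$, $y^k$ and $B^*\omega^k$ are bounded. Since $\omega^k-\omega^0\in\operatorname{Im}B$, so is $\omega^k$. ∎

### B.3 Proof of Proposition 3

Fix a large good $m$ and write $\ell=\ell_m\le1$. By (5), $D_k\le C\ell$ for $m-1\le k<m+N$. Each $\|v_i^m\|$ occurs in one of these $D_k$, because $m$ is good. For $m\le k\le m+N$, (5) and (6) therefore give
$$\|\mathbf z^k-\mathbf z^m\|+\|v_i^k\|+\|r^k\|+\|\nabla h(\tilde y^k)+B^*\omega^k\|\le C\ell,\qquad|\Phi(\tilde w^k)-\Psi_{m-1}|\le C\ell^2.\tag{16}$$

**Case (A).** Choose an integer $R\ge2+\sup_k\|\tilde w^k\|$, and let $\mathbb B_R$ be the closed ball of radius $R$ about the origin. Take $w=(x,y)\in\mathbb B_R\cap\operatorname{dom}\Phi$ and put $\rho=\|w-\tilde w^m\|$.

Consider the first update of block $i$ at an iteration $k\ge m$. Its reference point $z$ satisfies $z_i=x_i^m$ and $\|z-x^m\|\le C\ell$. Proposition 1 and minimality in (9) give
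$$\mathcal L_i(x_i^m)-C\ell^2\le\mathcal L_i(x_i^{k+1})\le\mathcal L_i(x_i)+C(\rho^p+\ell^2).$$
Expanding $\mathcal L_i$ and using (16), we get
$$F(x_i,z_{\ne i})-F(z)+\langle\omega^m,A_i(x_i-x_i^m)\rangle\ge-C(\rho^p+\ell^2).$$
By (4), replacing $z_{\ne i}$ with $(x_1,\dots,x_{i-1},x^m_{i+1},\dots,x^m_s)$ changes the left side by at most
$$C\rho(\rho+\ell)^\tau\le C(\rho^p+\ell^2).$$
The last step uses $1+\tau\ge p$ and Young's inequality with $\tau p/(p-1)=2$. The sum over $i$ now telescopes:
$$F(x)-F(x^m)+\langle\omega^m,A(x-x^m)\rangle\ge-C(\rho^p+\ell^2).$$
Smoothness of $h$ and (16) give
$$h(y)-h(\tilde y^m)+\langle\omega^m,B(y-\tilde y^m)\rangle\ge-C(\rho^2+\ell^2).$$
On adding these two inequalities, the multiplier terms cancel by feasibility. Thus, for some $C_0>0$,
$$\Phi(w)\ge\Phi(\tilde w^m)-C_0\big(\|w-\tilde w^m\|^p+\ell^2\big)\qquad\text{for all }w\in\mathbb B_R.\tag{17}$$

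Choose
$$\hat w^m\in\operatorname*{argmin}_{w\in\mathbb B_R}\big\{\Phi(w)+2C_0\|w-\tilde w^m\|^p\big\}.\tag{18}$$
Comparison with $\tilde w^m$ and (17) yield
$$\|\hat w^m-\tilde w^m\|^p\le\ell^2,\qquad|\Phi(\hat w^m)-\Phi(\tilde w^m)|\le2C_0\ell^2 .$$
In particular, $\hat w^m$ is interior to $\mathbb B_R$. Fermat's rule gives a subgradient of $\Phi$ at $\hat w^m$ of norm at most $2pC_0\ell^{2(p-1)/p}=2pC_0\ell^\tau$. This proves (7).

If $w^*$ is a limit point of $(\hat w^m)$, taking $w=w^*$ in (17) gives $\Phi(w^*)\ge\Psi_*$.

**Case (B).** Put $n=m+N$ and $\hat w^m=\tilde w^n$. Optimality at the last update of block $i$ before iteration $n$, together with (B) and (16), gives
$$\operatorname{dist}(-A_i^*\omega^n,\partial_{x_i}F(x^n))\le C\ell .$$
The product rule in (B), (8) and (16) now give (7).

Suppose $\hat w^m\to w^*=(x^*,y^*)$ along a subsequence. Compare $x_i^n$ with $x_i^*$ in that last subproblem. Uniform continuity of $u_i$ on bounded sets gives $\limsup g_i(x_i^n)\le g_i(x_i^*)$. Hence again $\Phi(w^*)\ge\Psi_*$.

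In both cases, lower semicontinuity gives $\Phi(w^*)=\Psi_*=\lim\Phi(\hat w^m)$. Closedness of the limiting subdifferential and (7) give $0\in\partial\Phi(w^*)$. ∎

### B.4 Proof of Theorem 1

**The order of updates.** Let $\chi_m$ be the indicator that $m$ is good, and let $Z_m\in[0,1]$ be $\mathcal F_m$-measurable. Along each residue class modulo $N$, the partial sums of
$$Z_m\big(\chi_m-\mathbb E[\chi_m\mid\mathcal F_m]\big)$$
form a martingale with bounded increments.

Taking $Z_m=1$ in (F1) shows that good indices almost surely have positive lower density.

Now take $Z_m=\min\{1,D_{m-1}\}$. If $\sum\chi_mZ_m<\infty$, these martingales are bounded above, so almost surely they converge, and then $\epsilon_0\sum Z_m<\infty$. Thus, almost surely,
$$\sum_{m\text{ good}}D_{m-1}<\infty\quad\Longrightarrow\quad\sum_kD_k<\infty.\tag{19}$$
Yang [22] uses this kind of summability transfer for unconstrained block methods. From now on, fix a bounded run with both properties.

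**Finite length.** Put $E_k=\Psi_k-\Psi_*$. If some $E_k$ is zero, the sequence is eventually constant. Otherwise, apply the uniform KŁ inequality on the compact limit set of $(\hat w^m)$.

By (7), each large good $m$ satisfies either $C\ell_m^2\ge E_{m-1}/2$ or $\Phi(\hat w^m)-\Psi_*\ge E_{m-1}/2$. In the second case, $C\Upsilon'(E_{m-1}/2)\ell_m^\tau\ge1$. In both cases,
$$\psi'(E_{m-1})\,\ell_m\ge1,\qquad\text{where }\ \psi(t)=C\int_0^t\big(\Upsilon'(u/2)^{1/\tau}+u^{-1/2}\big)\,du.\tag{20}$$
The function $\psi$ is finite by hypothesis, and it is concave. Therefore
$$\ell_m\le\psi'(E_{m-1})(E_{m-1}-E_{m+N})\le\psi(E_{m-1})-\psi(E_{m+N}).$$
The right sides are summable, and $D_{m-1}\le C\ell_m$. By (19), $\sum D_k<\infty$, so $\mathbf z^k$ converges to some $(x^*,y^*,\omega^*)$.

**Criticality.** By (6), the limit is feasible and $\nabla h(y^*)+B^*\omega^*=0$. Proposition 3 and (8) provide $\omega$ with $-A^*\omega\in\partial F(x^*)$ and $B^*\omega=B^*\omega^*$. Assumption 1(i) gives $A^*\omega=A^*\omega^*$. Hence $0\in\partial\mathcal L(\mathbf z^*)$.

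**Rates.** We argue in the manner of [2]. Let $\theta'=\max\{1/2,\theta/\tau\}<1$. For large good $m$, (20) gives
$$E_{m-1}-E_{m+N}\ge cE_{m-1}^{2\theta'}.\tag{21}$$
For large $k$, at least $ck$ disjoint windows of this kind precede iteration $k$.

If $\theta'=1/2$, then $E_k$ decays geometrically, and so does $D_k\le C\sqrt{E_k}$.

If $\theta'>1/2$, convexity shows that each window increases $E^{1-2\theta'}$ by at least a fixed positive amount. Hence $E_k=O(k^{-1/(2\theta'-1)})$. By (5) and Cauchy–Schwarz, $\sum_{j=k}^{2k-1}D_j\le C\sqrt{kE_k}$. Summing over dyadic intervals gives
$$\|\mathbf z^k-\mathbf z^*\|=O\big(k^{-(1-\theta')/(2\theta'-1)}\big),$$
which is the stated rate. ∎

### B.5 Proof of Theorem 2

We use Minty's parametrization and (F2), as in the convex theory [9]. Although $\Phi$ is an arbitrary lsc function, the points (18) lie in a part of its subdifferential graph to which these tools apply.

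**The null set.** For positive integers $R,M$, let $\Gamma_{R,M}$ be the set of pairs $(w,\xi)\in(\mathbb B_R\cap\operatorname{dom}\Phi)\times V$ such that
$$\Phi(w')\ge\Phi(w)+\langle\xi,w'-w\rangle-\tfrac M2\|w'-w\|^2\qquad\text{for all }w'\in\mathbb B_R.\tag{22}$$
Fix a feasible point $w_0$, and assign to each pair the vector $t=\xi+(M+1)(w-w_0)\in V$. Adding (22) for two pairs gives
$$\langle t-t',w-w'\rangle\ge\|w-w'\|^2 .$$
So $w$ is a 1-Lipschitz function of $t$, and $\xi$ is a Lipschitz function of $t$. Extend the latter to a Lipschitz map $\Xi:V\to V$. Let $\mathcal N$ be the union, over all $R$ and $M$, of the exceptional sets in (F2).

**An error bound.** Let $\bar a=P_Va\notin\mathcal N$ and $\Phi_a=\Phi-\langle a,\cdot\rangle$. Suppose $(w^*,\bar a)\in\Gamma_{R,M}$, with parameter $t^*$. The derivative of $\Xi$ at $t^*$ is invertible. Hence all pairs $(w,\xi)\in\Gamma_{R,M}$ close to $(w^*,\bar a)$ satisfy
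$$\|w-w^*\|\le\|t-t^*\|\le C\|\xi-\bar a\| .$$
Taking $w'=w^*$ in (22), we obtain
$$\Phi_a(w)-\Phi_a(w^*)\le\langle\xi-\bar a,w-w^*\rangle+\tfrac M2\|w-w^*\|^2\le C\|\xi-\bar a\|^2.\tag{23}$$

**Application to iADMM.** Apply Propositions 1 and 3 to a bounded run on $(1_a)$; neither uses the KŁ property. Since $p=2$, (18) shows that $(\hat w^m,\xi^m)\in\Gamma_{R,M}$ for any integer $M\ge4C_0$, where
$$\xi^m=\bar a+4C_0(\tilde w^m-\hat w^m),\qquad\|\xi^m-\bar a\|\le C\ell_m .$$
Every limit point $w^*$ of $(\hat w^m)$ has $\Phi_a(w^*)=\Psi_*$. Passing to the limit in (22) gives $(w^*,\bar a)\in\Gamma_{R,M}$.

Cover the compact limit set by finitely many neighbourhoods on which (23) holds. Then $\Phi_a(\hat w^m)-\Psi_*\le C\ell_m^2$ for all large good $m$. By (7), $E_{m-1}\le C\ell_m^2$, which is (21) with $\theta'=1/2$. Linear convergence and criticality follow as in B.4. ∎

### B.6 Proof of Theorem 3

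Cycles on roots of unity were used for the heavy-ball method in [11]. We add one dimension so that the iteration can start from rest.

Let $\phi\in(0,\pi/2)$, and let $S\subset\mathbb C$ be a compact convex semialgebraic set containing $e^{\mathrm i\phi}$. Both are chosen below. Let $\mathcal P\subset\mathbb C\times\mathbb R$ be the convex hull of $S\times\{0\}$ and the apex $(e^{\mathrm i\phi},1)$.

Take $s=1$, $x\in\mathbb R$, $f=u_1=0$ and $g_1(x)=x^2$. Write $y=(y',y'')$ with $y'\in\mathbb C\times\mathbb R$ and $y''\in\mathbb R$. Impose the constraint $x+y''=0$, and set
$$h(y)=\tfrac1{2\bar L}\operatorname{dist}(\bar Ly',\mathcal P)^2-\tfrac l2\|y'\|^2 .$$
The first term is convex and $\bar L$-smooth, so Assumption 1 holds with $L=1$ and the given $l$.

If $x$, $y''$ and $\omega$ start at zero, they stay there. Since $\nabla_{y'}h=y'-\operatorname{proj}_{\mathcal P}(\bar Ly')$, the update (3) becomes
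$$y'^{\,k+1}=\operatorname{proj}_{\mathcal P}(\bar L\hat y'^{\,k}).$$
Start from $y'^{\,0}=(1,T)$ with $T$ large. Then $y'^{\,1}$ is the apex. A point with nonpositive last coordinate projects onto the base, because $S\times\{0\}\subset\mathcal P\subset S\times[0,\infty)$. The last coordinate of $\hat y'^{\,k}$ is successively $1+\delta-\delta T,\,-\delta,\,0,0,\dots$ for $k=1,2,\dots$. Hence the planar components satisfy
$$\eta_0=1,\qquad\eta_1=e^{\mathrm i\phi},\qquad\eta_{k+1}=\operatorname{proj}_S\big(\bar L((1+\delta)\eta_k-\delta\eta_{k-1})\big).$$
The whole sequence is bounded.

**Case $\delta^*<\delta<1$.** Here $l>0$. Let $\phi=2\pi/M$, and let $S$ be the convex hull of the $M$-th roots of unity. Its normal cone at $1$ is $\{\nu:|\arg\nu|\le\phi/2\}$. Thus $\eta_k=e^{\mathrm ik\phi}$ solves the recursion if this cone contains
$$\bar L\big((1+\delta)e^{-\mathrm i\phi}-\delta e^{-2\mathrm i\phi}\big)-1=l-\mathrm i\bar L(1-\delta)\phi+O(\phi^2).$$
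The inequality $\delta>\delta^*$ says exactly that $\bar L(1-\delta)/l<1/2$. The cone condition therefore holds for large $M$, and the run is eventually periodic with period $M$.

**Case $\delta\ge1$.** It suffices to treat $l=0$, since a convex $h$ is admissible for every $l$. Let $S$ be the unit disc. Inductively $|\eta_k|=1$, and the angles $\phi_k=\arg(\eta_k/\eta_{k-1})$ satisfy
$$\phi_{k+1}=\arg(1+\delta-\delta e^{-\mathrm i\phi_k})\in(0,\pi/2).$$
For small $\phi_k$, this gives $\phi_{k+1}\ge\phi_k(1-C\phi_k^2)$. If $\eta_k$ converged, then $\sum\phi_k<\infty$. The last inequality would then keep $\phi_k$ bounded away from zero, a contradiction. ∎

### B.7 Proof of Theorem 4

Let $\nu=p/(2-p)>1$. Take $s=1$, $x=(t,\eta)\in\mathbb R\times\mathbb C$, $g_1=0$, $A=0$, $B=1$, $b=0$ and $h(y)=y^2/2$. For $z=(t',\eta')$, define
$$f(x)=\frac{|t|^\nu}\nu,\qquad u_1(x,z)=f(x)+\frac1p\big|t-t'+t'\langle\mathrm i\eta',\eta-\eta'\rangle\big|^p,$$
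using the real inner product on $\mathbb C$. Assumptions 1 and 3(A) hold. Since $\|\nabla f\|=(\nu f)^{1-1/\nu}$, the KŁ exponent of $\Phi$ is $1-1/\nu=2-2/p$.

Use no extrapolation, any $\alpha\in(0,2)$, a large $\beta$, and $\kappa_1=1/\beta$. Start from $x^0=(1,1)$ and $y^0=\omega^0=0$. Then $y^k=\omega^k=0$ for all $k$, and $x^{k+1}$ is the unique minimizer of $u_1(\cdot,x^k)+\frac12\|\cdot-x^k\|^2$.

Write $x^k=(t_k,\eta_k)$. Given $t_k>0$, the intermediate value theorem provides $\lambda_k>0$ and $t_{k+1}\in(0,t_k)$ with
$$t_k-t_{k+1}=\lambda_k^{1/(p-1)}+\lambda_kt_k^2|\eta_k|^2,\qquad t_{k+1}^{\nu-1}=\lambda_k+t_k-t_{k+1}.\tag{24}$$
Set
$$\eta_{k+1}=(1+\mathrm i\lambda_kt_k)\eta_k .$$
At $(t_{k+1},\eta_{k+1})$, the expression inside the $p$-th power in $u_1$ equals $-\lambda_k^{1/(p-1)}$. By (24), the gradient of the subproblem vanishes there. This point is therefore $x^{k+1}$.

Descent gives $\sum\|\Delta x^k\|^2\le2f(x^0)$. Since $|\eta_{k+1}|^2=|\eta_k|^2+|\eta_{k+1}-\eta_k|^2$, the moduli $|\eta_k|$ increase to a finite limit. The first equation in (24) gives $\lambda_k\to0$, and the second then gives $t_k\to0$.

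Moreover, $\lambda_k\le t_k^{\nu-1}$ and $(\nu-1)(2-p)/(p-1)=2$. Therefore $\lambda_k^{1/(p-1)}\le\lambda_kt_k^2$, and (24) yields
$$1-t_{k+1}/t_k\le C\lambda_kt_k .$$
The left sides are not summable, because $t_k>0$ and $t_k\to0$. Hence $\sum\lambda_kt_k=\infty$.

The argument of $\eta_k$ increases by $\arctan(\lambda_kt_k)$ at step $k$. These increments tend to zero and have infinite sum, so the limit points of $(x^k)$ fill a circle. ∎
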